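# Bayesian Fictitious Play in Linear Oligopoly: A Short Proof of Stability for Risk-Averse Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yazar has proposed a version of fictitious play in which Cournot firms hold Bayesian beliefs about their rivals' total output and maximize a mean–variance objective. For linear demand and identical quadratic costs, that paper states two local stability theorems, one for known variance and one for a normal-inverse gamma prior. Both require the limiting best response to have slope between −1 and 0. We derive both theorems from one elementary inequality, for any number of firms, any degree of risk aversion and unequal prior weights. The proof expands a square and uses no eigenvalues, Jacobians or general stability theorems. With known variance, and outputs given by the first-order condition as in the original model, it gives convergence from all initial beliefs. With unknown variance, it gives stability and convergence when the initial means are near equilibrium and the initial variance estimates are small.

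**Keywords:** Bayesian learning; Cournot oligopoly; fictitious play; risk aversion; Lyapunov function

## 1. Introduction

Cournot firms that respond only to last period's outputs may never reach equilibrium [1]. Fictitious play [2] damps their reactions by averaging over the past. Yazar [3] introduced a Bayesian version for risk-averse firms, each of which forecasts both the mean and the variance of its rivals' supply. This creates a feedback loop: forecast errors raise perceived risk, perceived risk moves output, and movements in output cause new forecast errors. The main result of [3], its Theorem 2, says that the Cournot–Nash equilibrium is nevertheless locally asymptotically stable, given identical costs and a condition on the slope of the best response. Theorem 1 of [3] is the counterpart for known variance. We give one short proof of both.

*Related Work:* The only earlier arguments for these theorems that we know of are those in [3]. They use diagonalization, linearization and the stability theory of time-varying systems [4]. Earlier convergence results for risk-neutral Cournot firms are due to Deschamps [5] and Thorlund-Petersen [6]. Branch and Evans [7] study risk-averse investors who recursively estimate a mean and a variance. Recursions of that kind are usually analyzed through general theorems that compare them with a differential equation [8,9]. More recently, Liang, Mohammadi and Zhang [10] have treated fictitious play with risk measures in two-player finite games where one player has two actions, and Ghosh [11] has treated continuous-time best response dynamics in concave games.

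The ingredients of our argument are classical. Tracking a squared error under harmonic step sizes goes back to Robbins and Monro [12]. Weighting that error by accumulated information is standard for recursive least squares [13]. Up to a change of coefficient, each summand of our Lyapunov function is the quadratic expression in the exponent of the normal-gamma density [14].

*Contributions:* We combine the errors in the means and the perceived risk into a single number $L_t$. Under the assumptions of [3], we show that there is a $\sigma<1$ with

$$(t+1)L_{t+1}\le (t+\sigma)L_t$$

whenever $t$ is large and the risk penalties are near their limiting value. When the variance is known, the penalties approach that value automatically. When it is learned, $L_t$ itself controls them. This estimate replaces the spectral calculation, the linearization and the appeal to [4]. It also avoids a gap in the linearization argument, described in Section 2.2.

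Section 2 sets out the model. Section 3 proves the estimate and the known-variance theorem, and Section 4 deduces the main theorem. Section 5 solves a duopoly explicitly, and Section 6 concludes.

## 2. The Model and the Previous Argument

### 2.1. Outputs and Beliefs

There are $M\ge2$ firms. The price is $a-b\sum_i q_i$, with $b>0$, and each firm has cost $cq_i^2+dq_i$, where $c$ may be negative. At date $t$, firm $i$ assigns mean $v_{i,t}$ and variance $V_{i,t}$ to its rivals' output $Q_{-i,t}=\sum_{j\ne i}q_{j,t}$. It maximizes expected profit minus $\gamma\ge0$ times the variance of profit. As in [3], output is given by the first-order condition, without truncation at zero:

$$q_{i,t}=\frac{a-d-bv_{i,t}}{2(b+c+\Gamma_{i,t})},\qquad \Gamma_{i,t}=\gamma b^2V_{i,t}.\tag{1}$$

The firm then observes its forecast error $e_{i,t}$ and updates its mean:

$$e_{i,t}=Q_{-i,t}-v_{i,t},\qquad v_{i,t+1}=v_{i,t}+\frac{e_{i,t}}{\kappa_{i,t}+1},\qquad \kappa_{i,t}=\kappa_{i,0}+t.\tag{2}$$

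The prior weights $\kappa_{i,0}\ge0$ may differ across firms. We date each output by the belief to which it responds. Equation (2) is the usual conjugate update [14]. (The denominators in Equations (18) and (41) of [3] are printed with index $t$ in place of $t-1$, which would make the weights sum to less than one.)

The two theorems differ in the rule for $V_{i,t}$ and in the limiting penalty $\Gamma^*$. This is $\gamma b^2/\lambda$ when the precision $\lambda$ is known, and $0$ when it is learned. In either case, put

$$h=b+c+\Gamma^*,\qquad \rho=\frac{b}{2h},\qquad q^*=\frac{a-d}{2h+(M-1)b},\qquad v^*=(M-1)q^*.\tag{3}$$

Both theorems assume $b<2h$, that is, $0<\rho<1$. This is the form in which the proof in [3] uses the condition $b/(2h)<1$. If $h$ were negative, $q^*$ would minimize the firm's objective.

Define the deviations $x_{i,t}=v_{i,t}-v^*$ and $g_{i,t}=(\Gamma_{i,t}-\Gamma^*)/h$. Since $a-d-bv^*=2hq^*$, Equation (1) becomes

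$$q_{i,t}=\frac{q^*-\rho x_{i,t}}{1+g_{i,t}}.\tag{4}$$

We write $x_t,g_t,e_t$ for the corresponding vectors in $\mathbb R^M$, and $\|\cdot\|$ for the Euclidean norm.

### 2.2. The Eigenvalue Approach

For known variance, [3] diagonalizes the transition matrices and shows that the product of their spectral radii tends to zero. For unknown variance, it proposes the same test for the Jacobian in the variables $(v,\beta)$, where $\beta$ is the posterior scale parameter in (11) below.

However, the increments of $\beta$ are quadratic in the forecast errors. At the rest point, the Jacobian is therefore block triangular with an identity block, and the product cannot tend to zero. Indeed, $\beta$ can diverge from arbitrarily close to the rest point (Section 5). The theorem's conclusion about outputs and beliefs remains true, and we obtain it by controlling $\beta/t$.

## 3. Risk-Averse Agents with Known Variance

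Suppose that the firms know the precision $\lambda>0$, and that firm $i$ has a normal prior of precision $\tau_{i,0}\ge0$ on the mean. Its predictive variance is

$$V_{i,t}=\frac1\lambda+\frac1{\tau_{i,0}+t\lambda}.\tag{5}$$

Play begins at $t=0$, or at $t=1$ if some $\tau_{i,0}$ is zero. We need no relation between $\tau_{i,0}$ and $\kappa_{i,0}$. Theorem 1 of [3] concerns the case $\tau_{i,0}=0$, $\kappa_{i,0}=1$.

**Theorem 1.** *Suppose that $b<2(b+c+\gamma b^2/\lambda)$. Under (1), (2) and (5), from any initial means and for every firm $i$,*

$$q_{i,t}\to q^*=\frac{a-d}{(M+1)b+2c+2\gamma b^2/\lambda},\qquad v_{i,t}\to v^*=(M-1)q^*.$$

*Moreover, for every $\varepsilon>0$ there is a $\delta>0$ such that, if $\|x_s\|\le\delta$ at a date $s\ge1/\delta$, then $\|x_t\|\le\varepsilon$ for all $t\ge s$.*

**Remark 1.** The last assertion refers to late dates because, when $\gamma>0$ and $a\ne d$, the limit is not a rest point at any finite date. In the remaining cases it is a rest point, and stability from the initial date follows by continuity of the finitely many earlier steps.

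Both theorems rest on the following estimate. Assume $0<\rho<1$. Fix any $\sigma\in(\rho,1)$, and then $\theta>0$ with $\rho+\theta M^2<\sigma$. Consider a path of (1) and (2) for which there are a constant $K\ge0$ and numbers $\beta_{i,t}\ge0$ satisfying

$$0\le g_{i,t}\le \frac{K\beta_{i,t}}{t},\qquad \beta_{i,t+1}\le\beta_{i,t}+e_{i,t}^2\qquad(t\ge1).\tag{6}$$

Define

$$L_t=\frac1t\sum_{i=1}^M\left(\kappa_{i,t}\,x_{i,t}^2+\theta\beta_{i,t}\right).$$

Since $\kappa_{i,t}\ge t$ and $\|g_t\|\le\sum_i g_{i,t}$, we have

$$\|x_t\|^2\le L_t,\qquad \|g_t\|\le KL_t/\theta.\tag{7}$$

**Lemma 1.** *There are $\eta>0$ and an integer $T\ge1$, depending only on $M,\rho,q^*,K,\sigma,\theta$, such that along every such path*

$$L_{t+1}\le\frac{t+\sigma}{t+1}\,L_t\qquad\text{whenever } t\ge T\text{ and }\|g_t\|\le\eta.\tag{8}$$

**Proof.** Let $t\ge T$ and $\|g_t\|\le\eta$, with $T$ and $\eta$ to be chosen. We omit the index $t$ where possible. By (4), $q_j=q^*-\rho x_j+u_j$, where $|u_j|\le g_j(|q^*|+\|x\|)$. Summing over $j\ne i$ and subtracting $v_i$ gives

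$$e_i=-x_i-\rho\sum_{j\ne i}x_j+r_i,\qquad r_i=\sum_{j\ne i}u_j.\tag{9}$$

Put $\omega=M\big(|q^*|\sqrt{K\eta/\theta}+\eta\big)$. By Cauchy–Schwarz, an $M\times M$ matrix with entries in $[0,1]$ multiplies lengths by at most $M$. Also, $\|g\|^2\le\eta KL/\theta$ by (7). Hence

$$\|r\|\le M\|g\|\,(|q^*|+\|x\|)\le\omega\sqrt L,\qquad \|e\|\le(M+\omega)\sqrt L.$$

Taking the inner product of (9) with $x$, and using $2\rho-1\le\rho$, we get

$$\|x\|^2+2x\cdot e=(2\rho-1)\|x\|^2-2\rho\Big(\sum_i x_i\Big)^2+2x\cdot r\le(\rho+2\omega)L.$$

Now square the update (2):

$$\kappa_{i,t+1}\,x_{i,t+1}^2=\kappa_i x_i^2+x_i^2+2x_ie_i+\frac{e_i^2}{\kappa_i+1}.$$

Add $\theta\beta_{i,t+1}\le\theta\beta_i+\theta e_i^2$ and sum over $i$ to obtain

$$\begin{aligned}(t+1)L_{t+1}-tL_t&\le\|x\|^2+2x\cdot e+\Big(\theta+\frac1T\Big)\|e\|^2\\&\le\Big[\rho+2\omega+\Big(\theta+\frac1T\Big)(M+\omega)^2\Big]L_t.\end{aligned}$$

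As $\eta\to0$ and $T\to\infty$, the bracket tends to $\rho+\theta M^2<\sigma$. Choose $\eta$ and $T$ so that it is at most $\sigma$. □

We have $(t+\sigma)/(t+1)\le\exp\big(-(1-\sigma)/(t+1)\big)$. So if the inequality in (8) holds from some date onward, then from that date

$$L_t\text{ is nonincreasing and }L_t=O(t^{\sigma-1})\to0.\tag{10}$$

**Proof of Theorem 1.** By (5), condition (6) holds with $\beta_{i,t}\equiv1$ and $K=\gamma b^2/(\lambda h)$. In particular, $\|g_t\|\le K\sqrt M/t$. Thus (10) holds from a date that does not depend on the initial means. By (7) and (4), $x_t\to0$ and $q_{i,t}\to q^*$. For $t\ge s$, with $s$ beyond that date,

$$\|x_t\|^2\le L_s\le\Big(1+\max_i\kappa_{i,0}\Big)\|x_s\|^2+\frac{M\theta}{s},$$

which proves the last assertion. □

## 4. Risk-Averse Agents with a Normal-Inverse Gamma Prior

When the variance is learned as well, (2) is supplemented by

$$\alpha_{i,t}=\alpha_{i,0}+\frac t2,\qquad \beta_{i,t+1}=\beta_{i,t}+\frac{\kappa_{i,t}\,e_{i,t}^2}{2(\kappa_{i,t}+1)},\qquad V_{i,t}=\frac{\beta_{i,t}(\kappa_{i,t}\pm1)}{(\alpha_{i,t}-1)\kappa_{i,t}}.\tag{11}$$

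The standard Student predictive variance has the plus sign, while Equation (46) of [3] has the minus sign. Our proof covers both. So that the variances are defined and nonnegative, we take $\alpha_{i,0}>1$, $\beta_{i,0}\ge0$ and $\kappa_{i,0}>0$, with $\kappa_{i,0}\ge1$ if the minus sign is used. As in [3], initial beliefs are near equilibrium when the means are near $v^*$ and the scale parameters are near zero.

**Theorem 2.** *Suppose that $b<2(b+c)$, and fix $\gamma\ge0$ and the parameters $\kappa_{i,0},\alpha_{i,0}$ as above. Let*

$$q^*=\frac{a-d}{(M+1)b+2c},\qquad v^*=(M-1)q^*.$$

*The state in which every firm has $(v_i,\beta_i)=(v^*,0)$ is a rest point of (1), (2) and (11), with the Cournot–Nash outputs $q^*$. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If $|v_{i,0}-v^*|\le\delta$ and $0\le\beta_{i,0}\le\delta$ for all $i$, then each triple $(q_{i,t},v_{i,t},V_{i,t})$ stays within $\varepsilon$ of $(q^*,v^*,0)$ for all $t\ge0$ and converges to it.*

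**Proof.** Here $\Gamma^*=0$. At the stated point, (4) gives $q_i=q^*$. All forecast errors then vanish, so $v$ and $\beta$ do not move.

For $t\ge1$ we have $\alpha_{i,t}-1\ge t/2$ and $\kappa_{i,t}\ge1$. Therefore

$$0\le V_{i,t}\le4\beta_{i,t}/t\le4L_t/\theta,\tag{12}$$

and (6) holds with $K=4\gamma b^2/h$. Take $\eta$ and $T$ from Lemma 1. By (4), (7) and (12), there is an $\ell>0$ such that $L_t\le\ell$ implies both that $\|g_t\|\le\eta$ and that every triple at date $t$ is within $\varepsilon$ of $(q^*,v^*,0)$.

The first $T$ steps depend continuously on the initial state, since the denominator in (1) is at least $2h>0$. At the rest point, $L_T=0$. So for small enough $\delta$, the triples stay within $\varepsilon$ up to date $T$, and $L_T\le\ell$.

If $t\ge T$ and $L_t\le\ell$, then (8) applies and gives $L_{t+1}\le\ell$. By induction, $L_t\le\ell$ and (8) applies at every $t\ge T$. Thus the triples stay within $\varepsilon$ forever, and $L_t\to0$ by (10). Convergence follows from (4), (7) and (12). □

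**Remark 2.** If $a>d$ and $\varepsilon<q^*$, all outputs in Theorem 2 are positive, so a nonnegativity constraint would never bind.

## 5. An Explicit Duopoly

Take $M=2$, $\gamma=0$, $b+c>0$ and $\kappa_{1,0}=\kappa_{2,0}=1$. Start from $x_0=(\xi_0,-\xi_0)$, with $\xi_0\ne0$ arbitrarily small. By (2) and (4), $x_t=(\xi_t,-\xi_t)$, where

$$e_{1,t}=-(1-\rho)\xi_t,\qquad \xi_{t+1}=\Big(1-\frac{1-\rho}{t+2}\Big)\xi_t.$$

Taking logarithms shows that $|\xi_t|$ is asymptotic to a positive multiple of $t^{\rho-1}$.

If $\rho\ge1$, the beliefs do not converge to $v^*$. The slope condition therefore cannot be dropped from either theorem.

If $1/2\le\rho<1$, the beliefs converge but $\sum_t e_{1,t}^2=\infty$. Under (11), $\beta_{1,t}$ then tends to infinity while $V_{1,t}$ tends to zero. This is why stability in Theorem 2 must be expressed through the variance estimates rather than the scale parameters.

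## 6. Conclusions

For linear demand and identical quadratic costs with $0<\rho<1$, both stability theorems of [3] follow from the scalar inequality (8). Strategic interaction contributes at most $\rho L_t$ to the growth of $tL_t$. At late dates, and with risk penalties near their limit, the remaining terms fit within the margin $(1-\rho)L_t$. The conclusion is global when the variance is known. When the variance is learned it is local, as in [3], and we make no claim about arbitrary initial beliefs.
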